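# A short proof of the consistency of the ladle estimator for order determination

Claude

*Autonomous unpublished manuscript*

## Summary

The ladle estimator of Luo & Li (2016) selects the rank of a matrix by adding a sample eigenvalue to a bootstrap measure of the variability of the leading eigenvectors. This paper gives a short proof of its consistency, in the original almost sure form, under the three original regularity assumptions and for any rank in the range searched by the estimator. The main step is a deterministic lower bound on the rotation of an eigenspace, which follows from the fact that a symmetric matrix commutes with its spectral projections. Together with a standard upper bound, it shows that the bootstrap variability has exact order $1/(1+n\hat\delta^2)$, where $n$ is the sample size and $\hat\delta$ is the relevant gap between sample eigenvalues. Under the same assumptions, this also gives Luo and Li's theorem on the eigenvalue-eigenvector pattern, with the lower rate $(\log\log n)^{-2}$ improved to $(\log\log n)^{-1}$.

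*Some key words*: Bootstrap; Davis–Kahan theorem; Eigengap; Ladle estimator; Rank estimation; Spectral projection.

## 1. Introduction

Many multivariate methods reduce the data to a symmetric matrix $\hat M$ that estimates a positive semidefinite matrix $M\in\mathbb R^{p\times p}$ of unknown rank $d<p$. In principal component analysis $d$ counts the components that carry signal, in canonical correlation analysis it counts the nonzero correlations, and in sufficient dimension reduction it is the dimension of the reduced predictor. Order determination is the problem of estimating $d$.

One family of methods uses the eigenvalues $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$ of $\hat M$. It includes sequential tests (Bura & Yang, 2011) and information criteria (Zhao et al., 1986). Ye & Weiss (2003) used the eigenvectors instead, arguing that the span of the first $k$ of them should be unstable under resampling when $k>d$. The ladle estimator of Luo & Li (2016) minimizes the sum of an eigenvalue term $\phi_n(k)$ and an instability term $f_n(k)$. Zhang et al. (2025) have adapted it to functional data.

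Luo & Li (2016) gave two theorems. The first says that $f_n(k)$ is negligible when the $k$th and $(k+1)$th eigenvalues of $M$ differ, and nonnegligible when they coincide. The second, their main result, is the consistency of the estimator. The difficulty in both is the lower bound on $f_n(k)$ at a tie. The usual perturbation inequalities (Davis & Kahan, 1970; Yu et al., 2015) bound the movement of eigenvectors from above, and at a tie the ordinary bootstrap does not reproduce even the distribution of the eigenvalues (Hall et al., 2009).

This paper removes the difficulty by working with the sample gap $\hat\delta_k=\hat\lambda_k-\hat\lambda_{k+1}$, which is a constant given the data. Under Luo and Li's assumptions, restated in §3, I show that

$$
f_n(k)\ \text{ has exact order }\ \frac{1}{1+n\hat\delta_k^2} \tag{1}
$$

in bootstrap probability, whether or not $M$ has tied eigenvalues. The lower bound comes from one entry of a matrix identity and a law of large numbers for bounded variables. Both theorems follow on substituting a bound for $\hat\delta_k$. The argument needs no expansion or limit distribution of eigenvectors and no decomposition by eigenvalue multiplicities. The consistency proof does not need the law of the iterated logarithm either.

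The results are stated in §3 and §4 and proved in the Appendix. Section 5 comments on the assumptions and is not needed for the proofs. Luo and Li's own proofs are in their online supplement, which I have not consulted; none of their results is used here.

## 2. The ladle estimator

Let $S=\{(X_1,Y_1),(X_2,Y_2),\ldots\}$ be independent observations from a distribution $F$. Write $F_n$ for the empirical distribution of the first $n$, $E_n$ for the mean under $F_n$, and $F_n^*$ for the empirical distribution of $n$ draws with replacement from $F_n$. A statistical functional with values in the symmetric $p\times p$ matrices gives $M=M(F)$, $\hat M=M(F_n)$ and $M^*=M(F_n^*)$. The dimension $p$ is fixed, and $M$ has eigenvalues

$$
\lambda_1\ge\cdots\ge\lambda_d>0=\lambda_{d+1}=\cdots=\lambda_p .
$$

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

Let $M_1^*,\ldots,M_n^*$ be copies of $M^*$ that are independent given $S$. Let $\hat v_1,\ldots,\hat v_p$ be orthonormal eigenvectors of $\hat M$ in decreasing order of eigenvalue, put $\hat B_k=(\hat v_1,\ldots,\hat v_k)$, and form $B_{k,i}^*$ from $M_i^*$ in the same way. Where eigenvectors are not unique, any measurable choice is allowed. Set $f_n^0(0)=0$ and

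$$
f_n^0(k)=\frac1n\sum_{i=1}^n\{1-|\det(\hat B_k^{\rm T}B_{k,i}^*)|\}\qquad(k=1,\ldots,p-1).
$$

For a fixed integer $q\le p-1$, define

$$
f_n(k)=\frac{f_n^0(k)}{1+\sum_{j=0}^q f_n^0(j)},\qquad
\phi_n(k)=\frac{\hat\lambda_{k+1}}{1+\sum_{j=0}^q\hat\lambda_{j+1}} .
$$

Since $f_n^0$ takes values in $[0,1]$ and vanishes at $0$,

$$
f_n^0(k)/p\le f_n(k)\le f_n^0(k). \tag{2}
$$

**Definition 1** (Luo & Li, 2016). *The ladle estimator $\hat d$ is a minimizer of $g_n=f_n+\phi_n$ over $\{0,\ldots,q\}$.*

Luo and Li take $q=p-1$ when $p\le10$. When $p>10$ they assume $d\le\lfloor p/\log p\rfloor$ and take this bound as $q$. The results below cover both choices.

## 3. Characterization of eigenvector variability by the sample eigengap

The regularity assumptions are those of Luo & Li (2016). The vector $\operatorname{vech}(A)$ lists the entries of $A$ on and above the diagonal.

*Assumption* 1. We have $\hat M=M+E_nH(X,Y)+R_n$, where the random matrix $H(X,Y)$ is centred and square integrable, and $R_n=o_P(n^{-1/2})$.

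*Assumption* 2. For almost every $S$, the conditional law of $n^{1/2}\operatorname{vech}(M^*-\hat M)$ converges to $N(0,\Sigma)$, where $\Sigma=\operatorname{var}[\operatorname{vech}\{H(X,Y)\}]$ is positive definite.

*Assumption* 3. Whenever a nonnegative sequence $Z_n$ arising in the analysis is $O_P(c_n)$ for constants $c_n>0$, its expectations are finite and $E(Z_n)=O(c_n)$.

Assumption 3 does not name its sequences, so I list the instances used here. By Assumption 2, $\|M^*-\hat M\|^2=O_P(n^{-1})$ given $S$. By Assumption 1, $\|\hat M-M\|^8=O_P(n^{-4})$. Also by Assumption 1, the indicator of $\|R_n\|>n^{-1/2}$ vanishes with probability tending to one, and so is $O_P(n^{-2})$. Assumption 3 turns these statements into

$$
E(\|M^*-\hat M\|^2\mid S)=O(n^{-1})\quad\text{for almost every }S, \tag{3}
$$

$$
E(\|\hat M-M\|^8)=O(n^{-4}), \tag{4}
$$

$$
\operatorname{pr}(\|R_n\|>n^{-1/2})=O(n^{-2}). \tag{5}
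$$

Theorem 1 uses (3) and (5). Theorem 2 uses (3) and either one of (4) and (5). If the remainder in Assumption 1 is $o(n^{-1/2})$ almost surely, both theorems need only (3).

The following deterministic lemma is the core of the argument.

**Lemma 1.** *Let $A$ and $A+\Delta$ be symmetric $p\times p$ matrices, and let $1\le k<p$. Let $A$ have eigenvalues $a_1\ge\cdots\ge a_p$ and corresponding orthonormal eigenvectors $u_1,\ldots,u_p$. Put $B=(u_1,\ldots,u_k)$, form $\tilde B$ from $A+\Delta$ in the same way, and write*

$$
\delta=a_k-a_{k+1},\qquad \rho=1-|\det(B^{\rm T}\tilde B)| .
$$

*Then*

$$
(u_k^{\rm T}\Delta u_{k+1})^2\le 4k\,(\delta+2\|\Delta\|)^2\rho, \tag{6}
$$

$$
\delta^2\rho\le2\|\Delta\|^2 . \tag{7}
$$

Inequality (7) is a known form of the Davis–Kahan theorem. Its proof is included for completeness and follows Vu & Lei (2013, Lemma 4.2 and Corollary 4.1). Inequality (6) points the other way: a perturbation that couples the two eigenvectors adjacent to the gap must rotate the leading eigenspace. The commutation relation behind it is a standard tool of perturbation theory, and lower bounds of a different form were given for off-diagonal perturbations by Kostrykin et al. (2003, §3).

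Because $\Sigma$ is positive definite, resampling couples every pair of orthonormal vectors by an amount of order $n^{-1/2}$. Averaging Lemma 1 over the bootstrap samples therefore gives the precise form of (1).

**Proposition 1.** *Under Assumption 2 and (3), there is a constant $c>0$ such that, for almost every $S$ and each $k=1,\ldots,p-1$,*

(i) $\operatorname{pr}\{(1+n\hat\delta_k^2)f_n(k)\ge c\mid S\}\to1$;

(ii) $(1+n\hat\delta_k^2)f_n(k)=O_P(1)$ *given $S$.*

It remains to control the sample gaps. Weyl's inequality for symmetric matrices (Bhatia, 1997, Ch. III) states that

$$
|\hat\lambda_j-\lambda_j|\le\|\hat M-M\|\qquad(j=1,\ldots,p), \tag{8}
$$

so an almost sure rate for $\hat M$ is enough.

**Lemma 2.** (i) *Under (4), $\|\hat M-M\|=o(n^{-1/3})$ almost surely.*

(ii) *Under Assumption 1, if (5) holds or $R_n=o(n^{-1/2})$ almost surely, then $n\|\hat M-M\|^2=O(\log\log n)$ almost surely.*

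**Definition 2** (Luo & Li, 2016). *For positive constants $c_n$, the notation $Z_n=O_P^+(c_n)$ means that $\operatorname{pr}(Z_n>\epsilon_nc_n)\to1$ for every positive sequence $\epsilon_n\to0$.*

**Theorem 1.** *Let Assumptions 1–3 hold, and let $M$ be positive semidefinite of rank $d\le p-1$. For almost every $S$ and each $k=1,\ldots,p-1$, conditionally on $S$,*

$$
f_n(k)=\begin{cases}O_P(n^{-1}),&\lambda_k>\lambda_{k+1},\\[2pt] O_P^+\{(\log\log n)^{-1}\},&\lambda_k=\lambda_{k+1}.\end{cases}
$$

This implies Theorem 1 of Luo & Li (2016), which has the smaller rate $(\log\log n)^{-2}$ in the second case.

## 4. Consistency

The next result is Theorem 2 of Luo & Li (2016). The condition $d\le q$ is automatic when $q=p-1$. For the truncated search it is their standing assumption, and it is necessary because $\hat d\le q$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $M$ be positive semidefinite of rank $d$, where $0\le d\le q\le p-1$. Then*

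$$
\operatorname{pr}\Big\{\lim_{n\to\infty}\operatorname{pr}(\hat d=d\mid S)=1\Big\}=1 .
$$

The proof compares each value of $g_n$ with $n^{-1/3}$. To see why this scale appears, suppose that the sample eigenvalues beyond the $d$th have size at most $\epsilon\ge n^{-1/2}$. By (1), $g_n(d)$ is then at most of order $\epsilon$, whereas $f_n(k)$ is at least of order $1/(n\epsilon^2)$ for $k>d$. The second quantity dominates as soon as $\epsilon=o(n^{-1/3})$, so the crude rate in Lemma 2(i) suffices.

## 5. The role of the remainder term

Assumption 1 controls $R_n$ in probability, whereas the theorems concern almost every $S$. For Theorem 2, the moment bound (4) bridges this difference. For Theorem 1, even with the original rate, polynomial moment bounds do not suffice, so any proof needs some further control of $R_n$, such as (5).

*Example* 1. Let $p=2$, let $X$ be uniform on $(0,1)$, and let $r_1(X),r_2(X),\ldots$ be the independent signs given by its binary digits. Let $H$ be symmetric with $H_{11}=r_1$, $H_{12}=r_2$ and $H_{22}=r_3$. If a distribution $G$ has finite support and its smallest atom has mass $1/m$ for an integer $m$, put

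$$
M(G)=E_GH+\{\log(m+1)\}^{-1/4}(E_Gr_m)\operatorname{diag}(1,0).
$$

Otherwise put $M(G)=E_GH$. Then $M=0$ and Assumptions 1 and 2 hold. Each moment of $n^{1/2}\|\hat M-M\|$, and each conditional moment of $n^{1/2}\|M^*-\hat M\|$, is bounded in $n$. Nevertheless, for almost every $S$, $f_n(1)$ is not $O_P^+\{(\log\log n)^{-2}\}$.

The ladle estimator is still consistent in this example, since (3) and (4) hold.

## Appendix

### *Proof of Lemma 1*

Let $P=BB^{\rm T}$, $\tilde P=\tilde B\tilde B^{\rm T}$ and $D=\tilde P-P$. If $\sigma_1,\ldots,\sigma_k\in[0,1]$ are the singular values of $B^{\rm T}\tilde B$, then

$$
\rho=1-\prod_j\sigma_j,\qquad \|D\|^2=2k-2\operatorname{tr}(P\tilde P)=2\sum_j(1-\sigma_j^2).
$$

Since $\max_j(1-\sigma_j)\le\rho\le\sum_j(1-\sigma_j)$ and $1-\sigma_j\le1-\sigma_j^2\le2(1-\sigma_j)$,

$$
2\rho\le\|D\|^2\le4k\rho . \tag{A1}
$$

The matrix $A+\Delta$ commutes with $\tilde P$, that is,

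$$
(P+D)(A+\Delta)=(A+\Delta)(P+D).
$$

Multiply by $u_k^{\rm T}$ on the left and by $u_{k+1}$ on the right. Using $Pu_k=u_k$, $Pu_{k+1}=0$ and $Au_j=a_ju_j$, we obtain

$$
u_k^{\rm T}\Delta u_{k+1}=u_k^{\rm T}(\delta D+\Delta D-D\Delta)u_{k+1}.
$$

The right-hand side is at most $(\delta+2\|\Delta\|)\|D\|$ in absolute value. With (A1), this proves (6).

For (7), let $t_j=u_j^{\rm T}\tilde Pu_j\in[0,1]$. These numbers sum to $k$, and $\sum_{j\le k}(1-t_j)=\sum_{j>k}t_j=\|D\|^2/2$. Hence

$$
-\operatorname{tr}(AD)=\sum_{j\le k}a_j(1-t_j)-\sum_{j>k}a_jt_j\ge\delta\|D\|^2/2 .
$$

Exchanging the roles of the two matrices gives $\operatorname{tr}\{(A+\Delta)D\}\ge0$. Adding, we find $\delta\|D\|^2/2\le\operatorname{tr}(\Delta D)\le\|\Delta\|\,\|D\|$. Thus $\delta\|D\|\le2\|\Delta\|$, and (A1) gives (7). ∎

### *Proof of Proposition 1*

Fix an $S$ for which (3) and the convergence in Assumption 2 hold, and work conditionally on it. Put

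$$
W_i=n^{1/2}(M_i^*-\hat M),\qquad \rho_i=1-|\det(\hat B_k^{\rm T}B^*_{k,i})| .
$$

Apply Lemma 1 with $A=\hat M$ and $\Delta=n^{-1/2}W_i$. Since $(x+y)^2\le(1+x^2)(1+y^2)$ and $\rho_i\le1$, it gives

$$
\frac{(\hat v_k^{\rm T}W_i\hat v_{k+1})^2}{4k(1+4\|W_i\|^2)}\ \le\ (1+n\hat\delta_k^2)\rho_i\ \le\ 1+2\|W_i\|^2 . \tag{A2}
$$

By (3), the average over $i$ of the right-hand side has bounded expectation. Markov's inequality and (2) prove (ii).

For (i), define for symmetric $W$

$$
\Psi(W)=\frac{\operatorname{vech}(W)\operatorname{vech}(W)^{\rm T}}{1+4\|W\|^2},\qquad \Gamma_n=\frac1n\sum_{i=1}^n\Psi(W_i).
$$

The function $\Psi$ is bounded and continuous. By Assumption 2, the mean of $\Gamma_n$ therefore tends to $\Gamma=E\{\Psi(W)\}$, where $\operatorname{vech}(W)\sim N(0,\Sigma)$. The entries of $\Gamma_n$ have variance $O(n^{-1})$, so $\Gamma_n\to\Gamma$ in probability. The least eigenvalue $\gamma$ of $\Gamma$ is positive, because $N(0,\Sigma)$ is not concentrated on a hyperplane.

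Let $b$ be the vector for which $\hat v_k^{\rm T}V\hat v_{k+1}=b^{\rm T}\operatorname{vech}(V)$ for all symmetric $V$. The matrix $V=\hat v_k\hat v_{k+1}^{\rm T}+\hat v_{k+1}\hat v_k^{\rm T}$ has $b^{\rm T}\operatorname{vech}(V)=1$ and $\|\operatorname{vech}(V)\|^2\le\|V\|^2=2$, so $\|b\|^2\ge1/2$. Averaging the left inequality in (A2) and using (2), we conclude that, with probability tending to one,

$$
(1+n\hat\delta_k^2)f_n(k)\ \ge\ \frac{b^{\rm T}\Gamma_nb}{4kp}\ \ge\ \frac{\gamma}{16p^2}. \qquad ∎
$$

### *Proof of Lemma 2*

(i) By (4), the series $\sum_n(n^{1/3}\|\hat M-M\|)^8$ has expectation $\sum_nO(n^{-4/3})<\infty$. Its terms therefore tend to zero almost surely.

(ii) Almost surely $R_n=O(n^{-1/2})$, either by hypothesis or by (5) and the Borel–Cantelli lemma. The law of the iterated logarithm (Hartman & Wintner, 1941) implies that the mean of $n$ independent copies of a centred, square integrable variable is almost surely $O\{(n^{-1}\log\log n)^{1/2}\}$. Apply it to each entry of $E_nH$. ∎

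### *Proof of Theorem 1*

Fix an $S$ for which the conclusions of Proposition 1 and Lemma 2(ii) hold. If $\lambda_k>\lambda_{k+1}$, then $\hat\delta_k$ has a positive limit by (8), and Proposition 1(ii) gives $f_n(k)=O_P(n^{-1})$.

If $\lambda_k=\lambda_{k+1}$, then (8) gives $n\hat\delta_k^2\le4n\|\hat M-M\|^2=O(\log\log n)$. By Proposition 1(i), $f_n(k)\log\log n$ exceeds a positive constant with conditional probability tending to one. ∎

### *Proof of Theorem 2*

Fix an $S$ for which the conclusions of Proposition 1 hold and $\|\hat M-M\|=o(n^{-1/3})$. By either part of Lemma 2, almost every $S$ qualifies. By (8), $\hat\lambda_j=\lambda_j+o(n^{-1/3})$ for all $j$. In particular, the denominator of $\phi_n$ has a finite limit of at least $1$. There are three cases.

If $k<d$, then $g_n(k)\ge\phi_n(k)$, which has a positive limit.

If $k=d$, then $\phi_n(d)=o(n^{-1/3})$. When $d=0$ we have $f_n(d)=0$. When $d>0$ we have $\hat\delta_d\to\lambda_d>0$, so $f_n(d)=O_P(n^{-1})$ by Proposition 1(ii).

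If $d<k\le q$, then $\phi_n(k)=o(n^{-1/3})$ and $1+n\hat\delta_k^2=o(n^{1/3})$. By Proposition 1(i), $n^{1/3}f_n(k)\to\infty$ in conditional probability.

Thus, in conditional probability, $n^{1/3}g_n(d)\to0$ and $n^{1/3}g_n(k)\to\infty$ for each of the finitely many $k\ne d$. Hence $d$ is the unique minimizer of $g_n$ with conditional probability tending to one. ∎

### *Verification of Example 1*

The observations are almost surely distinct, so $m=n$ for $F_n$. Also $m=n$ for $F_n^*$ unless no observation is drawn exactly once, in which case the number $K$ of distinct observations drawn is at most $n/2$. Now $E(K)\ge(1-e^{-1})n$, and changing one draw changes $K$ by at most $1$. The bounded differences inequality, $\operatorname{pr}\{K\le E(K)-t\}\le\exp(-2t^2/n)$ (McDiarmid, 1989), shows that the exception has probability at most $e^{-n/30}$. As the functional is bounded, the exception affects neither the limit laws nor the moment bounds.

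For independent copies of a variable bounded by $1$, each moment of $n^{1/2}$ times the centred sample mean is bounded, uniformly in $n$ and in the distribution. Hence the terms in $H$ contribute bounded moments to $n^{1/2}(\hat M-M)$ and, given $S$, to $n^{1/2}(M^*-\hat M)$, while the terms in $r_n$ tend to zero in every moment. This gives Assumption 1 and the moment bounds. The bootstrap central limit theorem holds almost surely for means of square integrable vectors (Bickel & Freedman, 1981), so Assumption 2 holds with $\Sigma=I_3$.

The variables $T_n=n^{1/2}E_nr_n$ are independent, since they involve different digits. The normal approximation to the upper tail of a standardized binomial variable at $x\to\infty$ has relative error tending to zero when $x=o(n^{1/6})$ (Feller, 1968, Ch. VII). Therefore $\operatorname{pr}\{T_n>(\log n)^{1/2}\}=n^{-1/2+o(1)}$. By the second Borel–Cantelli lemma, almost surely $T_n>(\log n)^{1/2}$ along an infinite subsequence. For large $n$ in this subsequence, the law of the iterated logarithm for $E_n(r_1-r_3)$ gives

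$$
n^{1/2}\hat\delta_1\ge n^{1/2}|\hat M_{11}-\hat M_{22}|\ge(\log n)^{1/4}/2 .
$$

By Proposition 1(ii), $f_n(1)=O_P\{(\log n)^{-1/2}\}$ along the subsequence. The requirement of Definition 2 thus fails for $c_n=(\log\log n)^{-2}$ and $\epsilon_n=(\log n)^{-1/4}$. ∎
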